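# What the Optimal Lag of Causal Temporal Mutual Information Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal temporal mutual information of Assaad, Devijver and Gaussier slides a window of one time series along another, and the maximizing lag is used to orient edges of a summary causal graph. We ask what this optimal lag measures. We first show that the mutual information rate of a stationary pair is distributed over the lags, and that the optimal lag of long windows, conditioned on the whole past, is a median of this distribution. A finite past symmetrizes the distribution in time and adds a bounded boundary term. We then determine when the optimal lag points from cause to effect. With a finite past, as in the original measure, it can point backwards in an unconfounded chain. With the whole past, it withstands all confounding weaker than half the information rate, and one half is optimal. Finally, for Gaussian series, the mean of the distribution is an information-weighted group delay, and the distribution itself is given by an inverse nonlinear Fourier transform of the coherence. A sharp stability bound for it improves the Lipschitz constant of infinite quantum signal processing from $1.6\eta^{-3}$ to $\eta^{-1}$.

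## 1. Introduction

Whenever two monitored quantities move together, one wants to know which of them leads. The answer is often recorded in a summary causal graph, which has one node per series and an edge $X\to Y$ when some $X_{t-k}$ is a direct cause of $Y_t$. Assaad, Devijver and Gaussier [1] learn such graphs by comparing windows. We write $X_A=(X_t)_{t\in A}$ and leave the length of the conditioning past as a parameter.

**Definition 1 (Optimal lag).** For a window size $n$ and a depth $\kappa\in\{0,1,\dots,\infty\}$, let
$$J^\kappa_n(\gamma)=I\big(X_{[0,n)};Y_{[\gamma,\gamma+n)}\mid X_{[-\kappa,0)},Y_{[\gamma-\kappa,\gamma)}\big).$$
An *optimal lag* is a maximizer of $J^\kappa_n$ over $|\gamma|<n$.

Mutual information cannot decrease when a window grows. The causal temporal mutual information (CTMI) of [1] is therefore $\max_\gamma J^1_n(\gamma)$ with $n=\gamma_{\max}+1$. The first entropy reduction rule of [1] orients $X\to Y$ when the optimal lag is positive, provided that no other collider-free path joins the two series.

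The optimal lag is easily mistaken for the lag of strongest coupling. We show that it is a different kind of statistic. We make four contributions:

- We identify it as a **median** of the distribution of information over lags, with no parametric assumption (Theorem 1).
- We show that the orientation rule **fails** at every finite depth $\kappa\ge1$, which refutes Property 2 of [1]. At infinite depth it is sound even under hidden confounding, up to a **sharp threshold of one half** (Theorems 2 and 3).
- For Gaussian series, we express the mean of the distribution exactly, and its median asymptotically, through the **group delay** (Theorems 4 and 5).
- We **characterize** the distributions that Gaussian pairs can have, and prove a sharp stability bound that is uniform over all lags (Theorems 6 and 7).

Section 2 reviews earlier work. Section 3 proves the median theorem, Section 4 applies it to orientation, Section 5 treats Gaussian series, and Section 6 concludes.

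## 2. Related Work

The information rate of two series classically splits into two transfer entropies [2] and an instantaneous term [3, 4]. Finer, lag-specific measures have also been studied. The quantity $\mu(k)$ below is the momentary information transfer of Pompe and Runge [5], later extended to networks [6], and Faes et al. [7] decompose transfer entropy over lags. Wibral et al. [8] prove that a variant of transfer entropy peaks at the true delay of a single-lag coupling. These works locate delays through peaks or significant lags, whereas we show that maximizing over windows computes a median. Time reversal, which appears naturally in our formulas, is used by Winkler et al. [9] to make Granger causality more robust. Measuring a set of edges by the divergence incurred when they are cut is an idea of Janzing et al. [10], on which Theorem 3 relies.

In the frequency domain, the phase slope index [11] infers direction from a coherence-weighted group delay and was proposed as an alternative to Granger causality. Theorem 4 shows that, with a logarithmic weight, this index is exactly a signed sum of transfer entropies. The proof uses the trace formula of Helton and Howe [12].

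Multivariate covariances are classically parametrized by partial autocorrelation matrices [13]. Our partial correlations condition on two infinite pasts and lead instead to the $SU(2)$ nonlinear Fourier transform [14]. The construction resembles one used for $SU(1,1)$ in the scattering theory of CMV matrices [15]. The $SU(2)$ transform was linked to quantum signal processing in [16]. Alexis, Lin, Mnatsakanyan, Thiele and Wang [17] proved the uniqueness theorem that we use, together with the best degree-independent Lipschitz bound known to us; estimates for finite sequences are in [18]. We know of no earlier interpretation of this transform through transfer entropy.

## 3. The Distribution of Information over Lags

Let $Z=(X,Y)$ be stationary with values in a standard Borel space. We assume throughout that
$$I(X_0;Y_0)<\infty\quad\text{and}\quad I(Z_0;Z_{<0})<\infty .$$
The time-reversed pair satisfies the same assumption, since $I(Z_0;Z_{[-n,0)})=I(Z_0;Z_{(0,n]})$ by stationarity.

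We repeatedly use the following fact. If the families $B_n,C_n$ increase to $B,C$ and $I(A;C)<\infty$, then
$$I(A;B_n\mid C_n)=I(A;B_n,C_n)-I(A;C_n)\longrightarrow I(A;B\mid C).\tag{1}$$

### 3.1. Lag Measures

**Definition 2 (Lag measures).** The forward, backward and symmetric lag measures on $\mathbb Z$ are
$$\mu(k)=I(X_0;Y_k\mid X_{<0},Y_{<k}),\qquad \nu(k)=I(X_0;Y_k\mid X_{>0},Y_{>k}),\qquad \bar\mu=\tfrac12(\mu+\nu).$$

Applying the chain rule in both windows gives
$$J^\infty_n(\gamma)=\sum_{s=0}^{n-1}\ \sum_{t=\gamma}^{\gamma+n-1}\mu(t-s)=\sum_k\big(n-|k-\gamma|\big)_+\,\mu(k).\tag{2}$$
The next property is the classical decomposition of [3, 4], written for all shifts at once.

**Property 1.** The rate $\mathcal I=\lim_n J_n^0(0)/n$ exists, is finite, and is the total mass of both $\mu$ and $\nu$. Moreover,
$$\mu(<k)=I(X_0;Y_{<k}\mid X_{<0}),\quad \mu(>k)=I(Y_k;X_{<0}\mid Y_{<k}),\quad \nu(\le k)=I(Y_k;X_{\ge0}\mid Y_{>k}).\tag{3}$$

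*Proof.* Let $A(k)$ and $B(k)$ be the first two right-hand sides in (3). The chain rule and stationarity give $A(k+1)=A(k)+\mu(k)$ and $B(k-1)=B(k)+\mu(k)$. Hence, for all $m\ge0$,
$$A(-m)+\mu([-m,m])+B(m)=A(0)+B(-1)<\infty .$$
By (1),
$$J^0_{n+1}(0)-J^0_n(0)=I(X_0;Y_{[-n,0)}\mid X_{[-n,0)})+I(Y_0;X_{[-n,0]}\mid Y_{[-n,0)})$$
tends to $A(0)+B(-1)$. This constant is therefore $\mathcal I$, and $\mu(\mathbb Z)\le\mathcal I$.

Conversely, $J^0_n(0)\le J^\infty_n(0)+I(Z_{[0,n)};Z_{<0})$. The first term is at most $n\mu(\mathbb Z)$ by (2). The second equals
$$\sum_{t=0}^{n-1}\big[I(Z_0;Z_{<0})-I(Z_0;Z_{[-t,0)})\big]=o(n).$$
Thus $\mu(\mathbb Z)=\mathcal I$. It follows that $A(-m)$ and $B(m)$ tend to zero, which gives the first two formulas. Time reversal gives the statements on $\nu$. ∎

### 3.2. The Optimal Lag as a Median

Assume from now on that $\mathcal I>0$. An integer $\gamma$ is a *median* of $\mu$ if $\mu(<\gamma)\le\mathcal I/2$ and $\mu(>\gamma)\le\mathcal I/2$.

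**Theorem 1.**

(a) If $\kappa=\infty$, then for all large $n$ every optimal lag is a median of $\mu$.

(b) If $\kappa<\infty$, then for all large $n$ every optimal lag minimizes
$$V_\kappa(\gamma)=\sum_k\big(|k-\gamma|-|k|\big)\bar\mu(k)+\beta_\kappa(\gamma),$$
where $\beta_\kappa(\gamma)=I(X_{[0,\kappa)};Y_{\ge\gamma})+I(Y_{[\gamma,\gamma+\kappa)};X_{\ge0})-J^0_\kappa(\gamma)$ satisfies
$$0\le\beta_\kappa\le\kappa\big(2\mathcal I+I(X_0;X_{<0})+I(Y_0;Y_{<0})\big).\tag{4}$$
In particular, for $\kappa=0$ it is a median of $\bar\mu$.

*Proof.* (a) By (2),
$$J_n^\infty(\gamma+1)-J^\infty_n(\gamma)=\mu\big((\gamma,\gamma+n]\big)-\mu\big((\gamma-n,\gamma]\big).\tag{5}$$
Uniformly over $|\gamma|\le n/2$, this equals $\mu(>\gamma)-\mu(\le\gamma)+o(1)$. The main term is positive and bounded away from zero below the first median. It is negative and bounded away from zero from the last median on. For $|\gamma|>n/2$,
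$$J^\infty_n(\gamma)\le\sum_k\min(n,n/2+|k|)\,\mu(k)=n\mathcal I/2+o(n),$$
whereas $J_n^\infty(0)=n\mathcal I-o(n)$. This proves (a).

(b) The windows of $Y$ at lags $\gamma$ and $\gamma+1$ share all their instants but one each. Hence
$$J^0_n(\gamma+1)-J^0_n(\gamma)=I\big(Y_\gamma;X_{[-n,0)}\mid Y_{(\gamma-n,\gamma)}\big)-I\big(Y_\gamma;X_{[0,n)}\mid Y_{(\gamma,\gamma+n)}\big).\tag{6}$$
By (1) and (3), this tends to $\mu(>\gamma)-\nu(\le\gamma)=V_0(\gamma)-V_0(\gamma+1)$. The chain rule also gives
$$J^0_{n+\kappa}(\gamma)-J^\kappa_n(\gamma)=I(X_{[0,\kappa)};Y_{[\gamma,\gamma+n+\kappa)})+I(Y_{[\gamma,\gamma+\kappa)};X_{[0,n+\kappa)})-J^0_\kappa(\gamma),$$
which is nonnegative and increases to $\beta_\kappa(\gamma)$. Therefore $J_n^\kappa(\gamma)-J_n^\kappa(0)\to V_\kappa(0)-V_\kappa(\gamma)$ for each $\gamma$.

By (3), $I(X_0;Y\mid X_{<0})=\mathcal I$, so $I(X_{[0,\kappa)};Y)\le\kappa\,(I(X_0;X_{<0})+\mathcal I)$. Adding the symmetric inequality gives (4).

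It remains to show that the maximizers stay bounded. Choose $K$ such that $\mu(>K)\le\mathcal I/8$ and
$$I(Y_0;X_{[-K,K]},Y_{(0,K]})-I(Y_0;Y_{>0})\ge3\mathcal I/4 .$$
This is possible because the left-hand side tends to $\mathcal I$. The first term of (6) is at most $\mu(>\gamma)+o(1)$ uniformly in $\gamma$, hence at most $\mathcal I/4$ for $\gamma\ge K$ and large $n$. The second is at least $3\mathcal I/4$ for $K\le\gamma<n-K$. So $J_n^0$ loses at least $\mathcal I/2$ per step on this range, and regains at most $K\mathcal I/4$ in the last $K$ steps. Negative lags are handled by exchanging $X$ and $Y$, and (4) transfers the conclusion to $J_n^\kappa$. ∎

By (3), the two tails of $\mu$ at $\gamma$ are the two transfer entropies of the shifted pair $(X_t,Y_{t+\gamma})$. The optimal lag at infinite depth is thus the shift around which the net transfer entropy changes sign. It need not be a causal lag.

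**Example 1.** Let $X_t=aX_{t-1}+\xi_t$ and $Y_t=a'Y_{t-1}+bX_{t-\ell}+\xi_t'$, with $|a|,|a'|<1$ and independent standard Gaussian noises. Consider the Kalman recursion $P_0=0$, $P_{j+1}=1+a^2P_j/(1+b^2P_j)$, with limit $P_\infty$. By (3),
$$\mu(\ge\ell+j)=\tfrac12\log\frac{1+b^2P_\infty}{1+b^2P_j},\qquad j\ge0,$$
and $\mu(<\ell)=0$. For large $b$ the median is $\ell$. As $b\to0$, one has $\mu(\ge\ell+j)/\mathcal I\to a^{2j}$. With $a=0.95$ and weak coupling, the median is $\ell+6$, although the only causal lag is $\ell$.

## 4. Orientation Based on the Optimal Lag

### 4.1. With a Finite Past

An unconfounded cause places $\mu$ on the positive lags, but this controls only half of the mass of $\bar\mu$. If $\nu$ lies on the negative lags, the medians of $\bar\mu$ form an interval containing zero, and the boundary term decides the direction.

**Theorem 2.** Let $1\le\kappa<\infty$, $g\ge2\kappa-1$ and $n\ge g+2\kappa+1$. There is a stationary real-valued process $(W,X,Y)$ such that:

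- it is Markov and faithful to a full-time causal graph with summary graph $W\to X\to Y$, first-order self-causes, and lags between $1$ and $3g+4\kappa+4$;
- the only optimal lag of $(X,Y)$ is $-g$.

*Proof.* Put $p=g+1$ and $D=p+2\kappa$. Let $(U_t)$ be independent fair bits, and set
$$W_t=U_{t+1},\qquad X_t=(U_t,U_{t-p},U_{t-p-D},U_{t-p-2D}),\qquad Y_t=(U_{t-1},U_{t-1-D},U_{t-1-2D}).$$
Here $X$ reads past values of $W$, and $Y$ reads past first coordinates of $X$.

Shift time by $\kappa$, and put $N=n+\kappa$ and $x=\gamma-1$. Call a set of $\kappa$ consecutive sites a block.

- The window of $X$ with its past reveals the bits at the sites $[-p-2D,N)$. The past alone reveals the *$X$-blocks*, which start at $0,-p,-p-D,-p-2D$.
- The window of $Y$ with its past reveals $[x-2D,x+N)$. The past alone reveals the *$Y$-blocks*, which start at $x,x-D,x-2D$.

Call a site *free* if it lies in $[x-2D,x+N)$ outside the $Y$-blocks. Call it *bad* if it lies outside $[-p-2D,N)$ or in an $X$-block. Then $J^\kappa_n(\gamma)/\log2$ counts the free sites that are not bad. The number of free sites does not depend on $x$, so we must minimize the number $\pi(x)$ of free bad sites.

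- If $x=-p$, the free bad sites are exactly $[0,\kappa)$, so $\pi=\kappa$.
- If $-n\le x<-p$, the block $[0,\kappa)$ and the site $x-2D+\kappa$ are free and bad, so $\pi>\kappa$.
- If $-p<x\le\kappa$, the $X$-blocks at $0,-p,-p-D$ lie in $[x-2D,x+N)$. The $Y$-blocks cover $2(\kappa-x-p)_++(\kappa-|x|)_+$ of their $3\kappa$ sites. Since $p\ge2\kappa$, at most one of these two terms is positive. Hence $\pi\ge\min(\kappa+2,2\kappa)>\kappa$.
- If $x>\kappa$, the last $\kappa+1$ free sites are at least $N$, so $\pi>\kappa$.

Thus $\gamma=-g$ beats every other lag by at least $\log2$.

It remains to obtain faithfulness. Add the first-order self-causes to the full-time graph. For each $T$, take a Gaussian vector that is Markov and faithful to the restriction of this graph to $T$ consecutive instants. Almost all linear coefficients give such a vector [19, Theorem 3.2]. We may therefore take its divergence $\varepsilon_T$ from the product of its marginals so small that $\sum_T(n+T)\varepsilon_T<\log2$.

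Append to the process independent copies of all these vectors, at all time shifts. The result is stationary and Markov. Conditional mutual information adds over independent parts, and each d-connection is witnessed in a finite stretch of time, so the result is faithful. At most $n+T$ copies of length $T$ meet the window of $X$, and each adds at most $\varepsilon_T$ to $J_n^\kappa$. The optimal lag is thus unchanged. A Borel encoding makes the three series real-valued. ∎

Take $\kappa=g=1$ and $n\ge12$. The edge between $X$ and $Y$ is unoriented in the CPDAG, no other path joins them, and the windows are longer than all causal lags. These are the hypotheses of Property 2 of [1], yet CTMI orients $Y\to X$. The proof given there replaces a stretch of the past of a series by its last instant. A first-order self-cause does not justify this step when the series has other parents.

### 4.2. With the Whole Past and Hidden Common Causes

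At infinite depth, the robustness of the median gives more than was claimed in [1]. Consider a stationary structural causal model on finitely many series $X^1,\dots,X^d$, some of which may be hidden. Assume that all lags are at most $L$ and that the summary graph is acyclic apart from self-loops. Assume also that every finite family of variables has finite divergence from the product of its marginals.

**Definition 3 (Back-door cut).** A *back-door cut* for two series $X,Y$ is a set $S$ of non-loop edges of the summary graph that meets every path $X\leftarrow\cdots\leftarrow H\to\cdots\to Y$. Its *strength* is
$$c(S)=\sum_j I\big(X^j_0;\ \text{its parents along edges of }S\ \big|\ \text{its other parents}\big).$$

**Theorem 3.** Let $X$ be an ancestor of $Y$, and let $\ell$ be the least total lag of a directed path from $X$ to $Y$. Every back-door cut $S$ satisfies $\mu(<\ell)\le c(S)$. If $c(S)<\mathcal I/2$, then for $\kappa=\infty$ and all large $n$, every optimal lag is at least $\ell$. The constant $1/2$ cannot be increased.

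*Proof.* Let $P$ be the law of all series on $[0,T)$. Define a law $Q$ as follows. On the first $L$ instants, the variables are independent with their true marginals. Afterwards, each variable is drawn from its true conditional law given only its parents outside $S$. Then
$$D(P\|Q)=(T-L)\,c(S)+O(1).$$

In the graph without $S$, let $\mathcal A$ consist of $X$ and its ancestors. Let $\mathcal B$ consist of $Y$ and the nodes with a directed path to $Y$ that avoids $X$. These sets are disjoint, since a common node would give a back-door path or a cycle. All parents of $\mathcal B$ lie in $\mathcal B\cup\{X\}$.

Realize $Q$ with independent noises. Then $X$ is a function of the noises of $\mathcal A$, while $Y_{[0,t+\ell)}$ is a function of $X_{[0,t)}$ and the noises of $\mathcal B$. So, under $Q$, the variable $X_t$ is independent of $Y_{[0,t+\ell)}$ given $X_{[0,t)}$.

Marginalize to $(X,Y)$ and apply the chain rule for divergence, in an order in which the predecessors of $X_t$ are $X_{[0,t)}$ and $Y_{[0,t+\ell)}$. Dropping the other, nonnegative terms gives
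$$D(P\|Q)\ge\sum_{0\le t<T-\ell}I\big(X_t;Y_{[0,t+\ell)}\mid X_{[0,t)}\big).$$
The summands tend to $\mu(<\ell)$ by (1) and (3). Dividing by $T$ yields $\mu(<\ell)\le c(S)$. If $c(S)<\mathcal I/2$, no integer below $\ell$ is a median, and Theorem 1 applies.

For sharpness, let $(H_t)$ and $(E_t)$ be independent i.i.d. sequences on finite alphabets, with entropies $h>h'>0$. Set $X_t=(H_{t-2},E_t)$ and $Y_t=(H_{t-1},E_{t-1})$, where $E$ is the noise of $X$. Then $X\to Y$ with lag $1$, and $\mu=h\delta_{-1}+h'\delta_1$, so the optimal lag is $-1$. The cut $\{H\to X\}$ has strength $h$, and $h/(h+h')$ can be arbitrarily close to $1/2$. ∎

The following rule is therefore sound for long windows.

**ER-rule (Median).** For adjacent series $X,Y$ that admit a back-door cut of strength less than $\mathcal I/2$, orient $X\to Y$ if the optimal lag at infinite depth is positive.

Indeed, if the true edge were $Y\to X$, Theorem 3 with the roles exchanged would make every optimal lag nonpositive. Indirect directed paths, which the rule of [1] excludes, do no harm.

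## 5. Gaussian Time Series

Let $(X,Y)$ be a centered pair of real scalar Gaussian series whose spectral density matrix has an integrable log-determinant. We write $\int$ for the average over $\omega\in[-\pi,\pi]$ and put $z=e^{i\omega}$.

Let $\epsilon^X,\epsilon^Y$ be the unit-variance innovations of the two series taken separately. Define
$$c(\omega)=\sum_kE[X_0Y_k]z^k,\qquad r(\omega)=\sum_kE[\epsilon^X_0\epsilon^Y_k]z^k,\qquad w=-\tfrac12\log(1-|r|^2).$$
Then $r=c/(h_Y\overline{h_X})$, where $h_X,h_Y$ are the outer spectral factors. In particular, $|r|$ is the coherence and $\mathcal I=\int w$ [4]. Replacing each series by its innovations preserves all pasts, and hence $\mu$. We do so in every proof below that concerns $\mu$.

### 5.1. Group Delay

In this subsection the spectral density is smooth and positive definite. The *group delay* is $(\arg c)'$. Its product with $w$ is taken to be zero where $c=0$.

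**Theorem 4.** One has
$$\sum_kk\,\mu(k)=\int w\,(\arg r)',\qquad \sum_kk\,\bar\mu(k)=\int w\,(\arg c)'.$$

*Proof.* For a function $f=\sum f_kz^k$, let $T_f=(f_{t-s})_{t,s<0}$ act on $\ell^2(\mathbb Z_{<0})$, and put $T=T_r$. Let $y_t=(r_{t-s})_{s<0}$ and $G_k=\sum_{t<k}y_ty_t^*$. Then $\|G_k\|\le\sup|r|^2<1$.

The covariance of $X_{<0}$ given $Y_{<k}$ is $I-G_k$. Hence
$$\operatorname{Var}(Y_k\mid X_{<0},Y_{<k})=1-\langle y_k,(I-G_k)^{-1}y_k\rangle .$$
By (3) and the Sherman–Morrison formula,
$$\mu(>k)=\frac12\int_0^1\big\langle y_k,(I-G_k-s\,y_ky_k^*)^{-1}y_k\big\rangle\,ds=\sum_{m\ge1}\frac1{2m}\operatorname{tr}\big(G_{k+1}^m-G_k^m\big),$$
and all terms are nonnegative. We have $G_0=T^*T$, and $T_{|r|^2}-G_k\to0$ in trace norm because $\sum_{k>0}kr_k^2<\infty$. Summing over $k\ge0$ gives the geometrically convergent series
$$\sum_{k>0}k\,\mu(k)=\sum_{m\ge1}\frac1{2m}\operatorname{tr}\big(T_{|r|^2}^m-(T^*T)^m\big).$$
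Exchanging $X$ and $Y$ replaces $T$ by $T^*$. Subtracting the two formulas yields
$$\sum_kk\,\mu(k)=\sum_{m\ge1}\frac1{2m}\operatorname{tr}\big[T,\ T^*(TT^*)^{m-1}\big].\tag{7}$$

For smooth $f$ and $g$, the operator $T_{fg}-T_fT_g$ is a product of two Hilbert–Schmidt Hankel operators, with trace $\sum_{k>0}kf_{-k}g_k$. This has two consequences. First, $\operatorname{tr}[T_f,T_g]=\sum_kkf_kg_{-k}=-i\int f'g$, which is the formula of [12]. Second, $T^*(TT^*)^{m-1}$ differs from $T_g$, with $g=\bar r|r|^{2m-2}$, by a trace-class operator, which does not affect the trace in (7). That trace is therefore
$$-i\int r'\,\bar r\,|r|^{2m-2}=\int|r|^{2m}(\arg r)'.$$
Since $\sum_m|r|^{2m}/(2m)=w$, the first identity follows.

Put $\theta=\arg(h_Y\overline{h_X})$, so that $\sum_k k\mu(k)=\int w\,(\arg c-\theta)'$. The time-reversed pair has the same $h_X,h_Y$, cross-spectrum $\bar c$, and forward lag measure $k\mapsto\nu(-k)$. Hence $\sum_k k\nu(k)=\int w\,(\arg c+\theta)'$. Averaging gives the second identity. ∎

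Theorem 4 suggests that each frequency deposits its information at its own group delay. This becomes exact for strongly dispersive couplings. Let $\varphi$ be smooth and odd, with $e^{i\varphi}$ $2\pi$-periodic. Pass $Y$ through the all-pass filter $e^{i\varphi}$ a total of $N$ times, so that $r$ becomes $re^{iN\varphi}$. Denote the resulting lag measures by $\mu_N,\nu_N$.

**Theorem 5.** After the lags are divided by $N$, both $\mu_N$ and $\nu_N$ converge weakly to the image of $w\,d\omega/2\pi$ under $\varphi'$. Suppose this image has a unique median $x_*$. Then at every depth $\kappa$, including that of CTMI, the optimal lags are $Nx_*+o(N)$ when first $n\to\infty$ and then $N\to\infty$.

*Proof.* Fix $x$ and put $\gamma=\lfloor xN\rfloor$. Let $\chi$ be a smooth, even, periodic function with values in $[0,1]$ and support in $\{\varphi'>x\}$. Put $q=\chi re^{iN\varphi}$. One integration by parts gives $|q_k|\le C/(N+\gamma-k)$ for $k\le\gamma$, so $\sum_{k\le\gamma}q_k^2\to0$.

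The process $R_t=Y_t-\sum_kq_kX_{t-k}$ has spectral density $1-(2\chi-\chi^2)|r|^2$, which does not depend on $N$. For fixed coefficients $a_1,\dots,a_p$, the variable $R_\gamma-\sum_ja_jR_{\gamma-j}$ equals $Y_\gamma$ minus a function of $(X_{<0},Y_{<\gamma})$, up to an error that tends to zero in $L^2$. By the Szegő–Kolmogorov formula,
$$\limsup_N\operatorname{Var}(Y_\gamma\mid X_{<0},Y_{<\gamma})\le\exp\int\log\big(1-(2\chi-\chi^2)|r|^2\big).$$
Let $\chi$ increase to the indicator of $\{\varphi'>x\}$. By (3),
$$\liminf_N\mu_N(>xN)\ge\int w\,\mathbf 1_{\{\varphi'>x\}}.$$
Exchanging $X$ and $Y$ gives the corresponding bound for the lower tail. The total mass is always $\int w$, so weak convergence follows. Time reversal gives the same limit for $\nu_N$.

The case $\kappa=\infty$ now follows from Theorem 1(a). For finite $\kappa$, fix $\varepsilon>0$. Outside $[(x_*-\varepsilon)N,(x_*+\varepsilon)N]$, the function $V_0$ grows with a slope bounded away from zero uniformly in large $N$. The bound (4) does not depend on $N$. The minimizers of $V_\kappa$ are thus within $O(1)$ of this interval. ∎

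### 5.2. Characterization of the Lag Measures

Without Gaussianity, every finite measure on $\mathbb Z$ is a lag measure: take independent i.i.d. streams of entropies $\mu(k)$, and copy stream $k$ with delay $k$. Gaussian pairs are more constrained.

Let $\rho_k$ be the partial correlation of $X_0$ and $Y_k$ given $(X_{<0},Y_{<k})$, and put $\sigma_k=\sqrt{1-\rho_k^2}$. Then $\mu(k)=-\log\sigma_k$. For any square-summable sequence $\rho$ in $(-1,1)$, consider the product, ordered by increasing $k$,
$$\prod_{k\in\mathbb Z}\begin{pmatrix}\sigma_k&\rho_kz^k\\-\rho_kz^{-k}&\sigma_k\end{pmatrix}=\begin{pmatrix}\bar\alpha&b\\-\bar b&\alpha\end{pmatrix}.\tag{8}$$
This is the $SU(2)$ nonlinear Fourier transform of $(\rho_k/\sigma_k)$. We use two known facts.

- The product converges in $L^2$, with $|\alpha|^2+|b|^2=1$, $\alpha\in H^\infty$ and $\alpha(0)=\prod_k\sigma_k$ [14, 16].
- If $\alpha$ is outer, that is, if $\log\alpha(0)=\int\log|\alpha|$, then no other square-summable sequence has the same transform [17, Theorem 5].

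**Theorem 6.** A square-summable sequence in $(-1,1)$ is the sequence $\rho$ of a Gaussian pair if and only if the function $\alpha$ in (8) is outer. In that case $b=r$.

*Proof.* Let $z$ act on the Gaussian space as the backward shift. Let $u_k$ be the normalized residual of $X_0$ given $(X_{<0},Y_{<k})$, and $v_k$ that of $Y_0$ given $(X_{\le-k},Y_{<0})$.

Then $z^{-k}v_{k+1}$ is the normalized residual of $Y_k$ given $(X_{<0},Y_{<k})$, and its correlation with $u_k$ is $\rho_k$. Applying the Gram–Schmidt process to these two vectors, in either order, gives
$$z^{-k}v_{k+1}=\rho_ku_k+\sigma_kz^{-k}v_k,\qquad u_k=\rho_kz^{-k}v_{k+1}+\sigma_ku_{k+1}.$$
Equivalently, the row $(u_{k+1},v_{k+1})$ equals $(u_k,v_k)$ times the $k$-th factor of (8).

The tails in (3) tend to zero, so $u_k\to X_0$ as $k\to-\infty$ and $v_k\to Y_0$ as $k\to+\infty$. As $k\to-\infty$, $v_k$ tends to the normalized residual $v$ of $Y_0$ given $(X,Y_{<0})$. The shifts of $X_0$ and $v$ are orthonormal, and the entries of the partial products are bounded by one. We may thus pass to the limit:
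$$Y_0=b(z)X_0+\alpha(z)v .$$
Hence $b=r$. Moreover, $\log\alpha(0)=-\mu(\mathbb Z)=-\int w=\int\log|\alpha|$, so $\alpha$ is outer.

Conversely, suppose that $\alpha$ is outer. Then $\log(1-|b|^2)$ is integrable, and $b$ has real Fourier coefficients. So there is a Gaussian pair with white marginals and $r=b$. By the first part, its transform has the entry $b$ and an outer entry of modulus $|\alpha|$ that is positive at zero. This entry must be $\alpha$, and uniqueness identifies the two sequences. ∎

**Example 2.** If $\mu$ is carried by two lags $j<k$, then $\alpha=\sigma_j\sigma_k-\rho_j\rho_kz^{k-j}$. Such a measure comes from a Gaussian pair if and only if
$$e^{-2\mu(j)}+e^{-2\mu(k)}\ge1 .$$
Either lag can carry arbitrarily much information, but they cannot both carry more than half a bit.

### 5.3. Stability

Consider a second Gaussian pair, whose quantities carry a tilde. Let $\delta=\int d(r,\tilde r)$, where $d$ is the hyperbolic distance in Klein's model of the disc:
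$$\cosh d(r,\tilde r)=\frac{1-\operatorname{Re}(\bar r\tilde r)}{\sqrt{(1-|r|^2)(1-|\tilde r|^2)}} .$$
For real arguments, $d(r,\tilde r)=|\operatorname{artanh}r-\operatorname{artanh}\tilde r|$.

**Theorem 7.** For every $k\in\mathbb Z$,
$$|\operatorname{artanh}\rho_k-\operatorname{artanh}\tilde\rho_k|\le\delta,\qquad|\mu(>k)-\tilde\mu(>k)|\le\delta,\qquad|\mu(<k)-\tilde\mu(<k)|\le\delta .$$
The first bound is attained at $k=0$ when $r$ and $\tilde r$ are real constants.

*Proof.* For positive definite $2\times2$ matrices $A,B$, let $\lambda_+\ge\lambda_-$ be the eigenvalues of $A^{-1}B$, and put $\Delta(A,B)=\frac12\log(\lambda_+/\lambda_-)$. Then
$$\cosh\Delta(A,B)=\frac{\operatorname{tr}(A^{-1}B)}{2\sqrt{\det(A^{-1}B)}}.\tag{9}$$
Let $F$ be the spectral density of $(X_t,Y_{t+k})$. It has unit diagonal and off-diagonal entries $rz^{-k}$ and $\bar rz^k$. By (9), $\Delta(F,\tilde F)=d(r,\tilde r)$.

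By the Wiener–Masani theorem [20], $F=\Phi\Phi^*$, where $\Phi$ is bounded and analytic in the disc, $\det\Phi$ is outer, and $\Sigma=\Phi(0)\Phi(0)^*$ is the joint innovation covariance. Note that
$$\lambda_+(F,\tilde F)=\|\Phi^{-1}\tilde\Phi\|^2=\frac{\|\operatorname{adj}(\Phi)\tilde\Phi\|^2}{|\det\Phi|^2}.$$
The logarithm of the numerator is subharmonic and bounded above. The logarithm of the denominator equals its boundary average at zero. Therefore
$$\log\lambda_+(\Sigma,\tilde\Sigma)\le\int\log\lambda_+(F,\tilde F).\tag{10}$$
Adding the same inequality with the two pairs exchanged gives $\Delta(\Sigma,\tilde\Sigma)\le\delta$.

The correlation coefficient of $\Sigma$ is $\rho_k$. By (9) and the arithmetic–geometric mean inequality,
$$\cosh\Delta(\Sigma,\tilde\Sigma)=\frac{\Sigma_{11}\tilde\Sigma_{22}+\Sigma_{22}\tilde\Sigma_{11}-2\Sigma_{12}\tilde\Sigma_{12}}{2\sqrt{\det\Sigma\,\det\tilde\Sigma}}\ge\frac{1-\rho_k\tilde\rho_k}{\sigma_k\tilde\sigma_k}.$$
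The last expression is $\cosh(\operatorname{artanh}\rho_k-\operatorname{artanh}\tilde\rho_k)$, which proves the first bound.

Since $F$ and $\tilde F$ have equal traces, $\lambda_-(F,\tilde F)\le1$. The right-hand side of (10) is thus at most $2\delta$, so $\tilde\Sigma\le e^{2\delta}\Sigma$, and symmetrically $\Sigma\le e^{2\delta}\tilde\Sigma$. By (3), $\Sigma_{11}=e^{-2\mu(<k)}$ and $\Sigma_{22}=e^{-2\mu(>k)}$. The other two bounds follow. ∎

In particular, $|\mathcal I-\tilde{\mathcal I}|\le\delta$. If both tails of $\mu$ at $\gamma$ are at most $\mathcal I/2-\varepsilon$, then $\gamma$ is the unique median of $\tilde\mu$ whenever $\delta<2\varepsilon/3$. The spectral accuracy needed to find the optimal lag at infinite depth thus does not grow with the number of lags examined.

Theorems 6 and 7 also have a consequence outside time series. Let $f:[0,1]\to[-1,1]$ be such that $\log(1-f^2)$ is integrable for $dm=2\,dx/(\pi\sqrt{1-x^2})$. Theorem 1 of [17] attaches to $f$ a unique sequence of quantum signal processing phases $\Psi=(\psi_k)_{k\ge0}$ that represents $f$ and satisfies the nonlinear Plancherel identity. For $|f|,|\tilde f|\le1-\eta$ and $0<\eta<1/2$, it gives
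$$\|\Psi-\tilde\Psi\|_\infty\le1.6\,\eta^{-3}\|f-\tilde f\|_{L^2(m)} .$$

**Property 2.** Without any margin $\eta$,
$$\|\Psi-\tilde\Psi\|_\infty\le\|\operatorname{artanh}f-\operatorname{artanh}\tilde f\|_{L^1(m)} .$$
With a margin $\eta$, the right-hand side is at most $\eta^{-1}\|f-\tilde f\|_{L^1(m)}$.

*Proof.* Take the Gaussian pair with white marginals and $r(\omega)=f(\cos(\omega/2))$. It is exchangeable, so $\rho_{-k}=\rho_k$. Put $\psi_k=\arcsin\rho_k$.

Multiplying a sequence by $i$ multiplies the upper right entry of its transform by $i$. By Theorem 6, the transform of $(i\tan\psi_{|k|})$ therefore has upper right entry $ir$. By Lemma 3 of [17], this says that $\Psi$ represents $f$. The Plancherel identity is the equality $\mu(\mathbb Z)=\int w$. So $\Psi$ is the sequence of [17].

Now apply Theorem 7 and the inequality $|\arcsin\rho-\arcsin\tilde\rho|\le|\operatorname{artanh}\rho-\operatorname{artanh}\tilde\rho|$. The last claim holds because the derivative of $\operatorname{artanh}$ is at most $1/\eta$ on $[-1+\eta,1-\eta]$. ∎

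## 6. Discussion and Conclusions

The optimal lag of long windows balances the information that two series exchange on either side of it. Conditioning on the whole past makes it a median of the forward lag measure, which is why it tolerates confounding up to half the information rate. A finite past mixes in the time-reversed measure, and the resulting orientation can be wrong without any confounding. For Gaussian series, the lag measure is determined by the spectrum through a stable nonlinear Fourier transform, and its mean is a weighted group delay.

These results concern population quantities and have several limitations. We give no nonparametric finite-sample guarantee for conditioning on a long past. When common causes are hidden, the strength of a cut must be supplied as a sensitivity parameter. Finally, the counterexample of Theorem 2 is not linear Gaussian, and we have not determined whether the original rule can fail for scalar linear Gaussian series.
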